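\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\begin{frontmatter}
\title{Unknown input observer design for coupled wave PDE systems
up to the distance to undetectability}
\author{Claude}
\date{Autonomous unpublished manuscript}

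\begin{abstract}
This paper studies unknown input observers for the coupled one-dimensional
semilinear wave systems of Ghaderi and Jacob, with the same measured signals.
It is assumed that the damping is positive definite, or that the disturbance
matrices satisfy $\ker H\subset\ker F$. An observer is constructed whose error
decays exponentially, for every unknown input, whenever the Lipschitz constant
of the nonlinearity is below a Hautus-type distance to undetectability. The
earlier matching equations and matrix inequalities are not needed, and the
$H_\infty$ level from the unknown input is zero. If complex-valued states are
allowed, no observer can improve this bound over the whole Lipschitz class. For
real states the same holds when the distance is attained at a real frequency.
Examples show that the bound is strictly better than the earlier one, and that
it can exceed the bound of every linear small-gain design by an arbitrarily
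large factor.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Coupled wave equations describe strings, cables and other vibrating structures.
Usually only boundary values and spatial averages of their state are measured,
and both the dynamics and the sensors are affected by unknown loads. An unknown
input observer (UIO) has to recover the state whatever these loads are.

For linear ordinary differential equations, Hautus \cite{hautus} characterized
the existence of a UIO by rank conditions. With a Lipschitz nonlinearity, the
question becomes how large the Lipschitz constant may be. Rajamani and Cho
\cite{rajamani} related this question to the distance to unobservability (see
also \cite{aboky}), and Pertew, Marquez and Zhao \cite{pertew} combined a
dynamic linear $H_\infty$ filter with a small-gain argument. For semilinear
wave equations without unknown inputs, Fridman and Terushkin \cite{fridman}
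give sufficient matrix inequalities. Strecker and Aamo \cite{strecker} obtain
finite-time boundary observers for $2\times2$ hyperbolic systems with pointwise
nonlinearities. Cristofaro and Ferrante \cite{cristofaro} design UIOs for
first-order semilinear hyperbolic systems, under a rank assumption and matrix
inequalities. The closest work is that of Ghaderi and Jacob \cite{GJ}, who
treat the system \eqref{plant} below. They assume eight matrix equations and
several matrix inequalities, and conclude asymptotic convergence for $d=0$ and
a positive attenuation level for $d\ne0$. Their equations force $F=0$ if $H=0$,
and also if $C$ has full row rank.

This paper replaces those hypotheses by the single inequality
$\gamma<\gamma_*(\omega)$. Here $\gamma$ is the Lipschitz constant, $\omega$ is
the required decay rate, and $\gamma_*(\omega)$ is defined in \eqref{margin}.
Every $\omega\ge0$ is allowed if $\ker H\subset\ker F$, which the equations of
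\cite{GJ} imply. Otherwise $\omega$ must be less than half the least damping.
The contributions are as follows.
(i) If $\gamma<\gamma_*(\omega)$, an observer converges at a rate greater than
$\omega$ for every unknown input, and has finite gain from measurement noise
(Theorems~\ref{main} and~\ref{hinf}). This covers all cases treated in
\cite{GJ}, under the symmetry relations used in their proofs
(Proposition~\ref{contain}).
(ii) If $\gamma\ge\gamma_*(\omega)$, some $\gamma$-Lipschitz map defeats every
observer. This converse is proved for complex states, and for real states when
the minimizing frequency is real.
(iii) For symmetric positive definite $A,D$ and positive definite damping, a
kernel condition is necessary and sufficient for a UIO to exist for all small
$\gamma$ (Corollary~\ref{rank}).
(iv) Linear small-gain designs can miss $\gamma_*(0)$ by an arbitrarily large
factor (Section~\ref{examples}).

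A frequency inequality on a half-plane need not yield a nonnegative quadratic
storage function \cite{willems,trentelman}, so the observer is not derived from
a Lyapunov functional. It is a horizon-based estimator in the spirit of
\cite{rao}, and it iterates weighted linear least-squares problems, as
Carleman-based algorithms do \cite{baudouin,claret,neupane}. The passage from
resolvent estimates to time-domain estimates by a cut-off and Plancherel's
theorem follows \cite{burq}, and the rank-one perturbation in the converse is
the usual one for stability radii \cite{hinrichsen}. The additional ingredient
is a time weight whose logarithmic slope moves slowly across the half-plane. It
removes the terminal term from the estimate with an arbitrarily small loss in
the constant.

\section{Problem statement}
As in \cite{GJ}, consider for $(x,t)\in(0,1)\times(0,\infty)$ the system
\begin{equation}\label{plant}
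\begin{split}
w_{tt}&=Aw_{xx}-Bw_t-Dw+f(w)+Gu(t)+Fd(t),\\
w_x(0,t)&=C_1w_t(0,t),\qquad w_x(1,t)=0,\\
y(t)&=C\int_0^1w(x,t)\,dx+Ku(t)+Hd(t).
\end{split}
\end{equation}
The matrices are real and known. The state $w(x,t)$, known input $u(t)$,
unknown input $d(t)$ and output $y(t)$ lie in $\KK^n$, $\KK^p$, $\KK^r$ and
$\KK^q$, where $\KK=\R$ or $\CC$. The complex system is itself a real system of
the form \eqref{plant}: it consists of two copies of the linear part, which $f$
may couple. Write $L^2=L^2(0,1;\KK^n)$, with norm $\|\cdot\|$ and inner product
linear in the first argument, and similarly $H^1$, $H^2$. The known map
$f:L^2\to L^2$ need not act pointwise, and satisfies
\[
\|f(w)-f(\tilde w)\|\le\gamma\|w-\tilde w\| .
\]
For $g\in L^2$ put $\bar g=\int_0^1g\,dx$ and $g^\circ=g-\bar g$. The mean-zero
subspaces are $L^2_\circ$ and $H^1_\circ$. A superscript $*$ denotes the
conjugate or adjoint, and $+$ the pseudoinverse.

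We assume that $C_1$ is invertible and that $SAS^{-1}$ is symmetric positive
definite for some real invertible $S$. Let $\beta$ be the least eigenvalue of
the symmetric part of $SBS^{-1}$, and set
\begin{equation}\label{ominf}
\omega_\infty=\begin{cases}\infty,&\ker H\subset\ker F,\\
\beta/2,&\text{otherwise.}\end{cases}
\end{equation}
If $A=A^\top\succ0$ and $B+B^\top\succ0$, we take $S=I$, and then
$\omega_\infty>0$.

The observer of \cite{GJ} uses $b(t)=w_x(0,t)$ in its boundary condition. We
use the same data $v=(u,y,b)$, and call any causal map $v\mapsto\widehat w$ an
\emph{observer}. A \emph{solution} of \eqref{plant} consists of
$u,d\in L^2_{\rm loc}$ and $w\in C([0,\infty);H^1)\cap C^1([0,\infty);L^2)$
such that $w(0,\cdot)\in H^1_{\rm loc}$ and the PDE holds weakly with Neumann
data $b=C_1\frac{d}{dt}w(0,t)$ and $0$.

For $s\in\CC$, call a pair $(\psi,d)\in H^2(0,1;\CC^n)\times\CC^r$
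\emph{$s$-admissible} if
\[
\psi'(0)=\psi'(1)=0,\qquad s\psi(0)=0,\qquad C\bar\psi+Hd=0 .
\]
Put $R_s(\psi,d)=(s^2I+sB+D)\psi-A\psi''-Fd$, and define
\begin{equation}\label{margin}
\begin{split}
m(s)&=\inf\{\|R_s(\psi,d)\|:(\psi,d)\text{ is $s$-admissible},\ \|\psi\|=1\},\\
\gamma_*(\omega)&=\inf_{\re s\ge-\omega}m(s).
\end{split}
\end{equation}
Thus $m(s)$ is the least force that sustains a unit motion $e^{st}\psi$ with
$v=0$. We call $\gamma_*(0)$ the \emph{distance to undetectability}. Two
elementary lemmas are needed.

\begin{lemma}\label{attain}
The infimum $m(s)$ is attained. For real $s$ it is attained by a real pair.
\end{lemma}
\begin{proof}
Admissible pairs exist: take $d=0$ and $\psi\in C_c^\infty(0,1)$ with mean
zero. Along a minimizing sequence,
$A\psi''=((s^2I+sB+D)\psi-R_s(\psi,d))^\circ$ is bounded, so $\psi$ is bounded
in $H^2$. Then $Fd$ and $Hd$ are bounded, and so is $d$ if it is chosen
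orthogonal to $\ker F\cap\ker H$. A subsequence converges weakly in
$H^2\times\CC^r$ and strongly in $C^1[0,1]\times\CC^r$, and its limit is a
minimizer. For real $s$, the real and imaginary parts of a minimizer are
admissible, and both squared norms split over them. One of them, normalized, is
therefore a minimizer.
\end{proof}

\begin{lemma}\label{wave}
Let $\tau>0$. For initial data in $H^1\times L^2$, $g\in L^2(0,\tau;L^2)$ and
$b\in L^2(0,\tau)$, the problem
\[
z_{tt}=Az_{xx}-Bz_t-Dz+g,\qquad z_x(0,t)=b(t),\qquad z_x(1,t)=0
\]
has a unique weak solution. The pair $(z,z_t)\in C([0,\tau];H^1\times L^2)$ and
the trace $z(0,\cdot)\in H^1(0,\tau)$ depend boundedly on the data.
\end{lemma}
\begin{proof}
This is classical. For $B=D=0$, diagonalize $A$. In a component with speed
$\lambda$, the functions $P_\pm=z_t\pm\lambda z_x$ solve
$\partial_tP_\pm=\pm\lambda\partial_xP_\pm+g$, with $P_+=P_-$ at $x=1$ and
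$P_-=P_+-2\lambda b$ at $x=0$. Each characteristic is reflected finitely often
before time $\tau$. Integration along characteristics thus bounds $P_\pm$ in
$C([0,\tau];L^2)$ and $P_\pm(0,\cdot)$ in $L^2(0,\tau)$. The general case
follows from Duhamel's formula and Gronwall's inequality, with $-Bz_t-Dz$
included in $g$. Uniqueness holds because each cosine coefficient solves a
linear ordinary differential equation.
\end{proof}

\section{Observer design}
We first derive a model that does not contain $d$. Let $[W_1\ W_2]$ be the
orthogonal projector of $\R^n\times\R^q$ whose kernel is
$\{(Fd,Hd):d\in\R^r\}$, and let $J=W_1D-W_2C$. Averaging \eqref{plant} gives
\[
\bar w''+B\bar w'+D\bar w+Ab-\overline{f(w)}-Gu=Fd,\qquad
y-C\bar w-Ku=Hd,
\]
and hence
\begin{equation}\label{parity}
W_1(\bar w''+B\bar w')+J\bar w
=W_1\big(\overline{f(w)}+Gu-Ab\big)-W_2(y-Ku).
\end{equation}
In $\cX=H^1_\circ\times L^2_\circ\times\KK^n\times\KK^{n+q}\times\KK^{n+q}$,
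associate with a solution the state
\begin{equation}\label{state}
X=(z,\zeta,a_0,a_1,a_2)
=\big(w^\circ,\ w_t^\circ,\ w(0,t),\ W_1\bar w,\ W_1(\bar w'+B\bar w)\big).
\end{equation}
Note that $\bar w=a_0-z(0)$. Define bounded operators $\cE:\cX\to L^2$,
$\cC:\cX\to\KK^{n+q}$ and $\cB:L^2\to\cX$ by
\begin{gather*}
\cE X=z+a_0-z(0),\qquad \cC X=a_1-W_1(a_0-z(0)),\\
\cB g=(0,g^\circ,0,0,W_1\bar g).
\end{gather*}
The operator $\cE$ is bounded into $H^1$, and hence compact into $L^2$. For
arbitrary square integrable $g$ and $v=(u,y,b)$, let $\Phi(\xi,g,v)$ be the
solution, with initial state $\xi\in\cX$, of
\begin{equation}\label{model}
\begin{split}
z_t&=\zeta,\qquad \zeta_t=Az_{xx}-B\zeta-Dz+g^\circ+Ab,\\
z_x(0,t)&=b,\qquad z_x(1,t)=0,\\
a_0'&=C_1^{-1}b,\qquad a_1'=a_2-W_1B(a_0-z(0,t)),\\
a_2'&=-J(a_0-z(0,t))+W_1(\bar g+Gu-Ab)-W_2(y-Ku).
\end{split}
\end{equation}
The mean of $z$ stays zero, since $\bar z''+B\bar z'+D\bar z=0$. By
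Lemma~\ref{wave}, $\Phi$ and $\cC\Phi$ are bounded linear maps into
$C([0,\tau];\cX)$ and $H^1(0,\tau)$. By \eqref{parity}, every solution of
\eqref{plant} satisfies
\begin{equation}\label{true}
X=\Phi(X(0),f(\cE X),v),\qquad \cC X=0,\qquad w=\cE X .
\end{equation}

The function $Z=\Phi(\xi,g,0)$ is the mild solution of $Z'=\cA Z+\cB g$, where
\[
\cA X=\big(\zeta,\ Az''-B\zeta-Dz,\ 0,\ a_2-W_1B(a_0-z(0)),\ -J(a_0-z(0))\big),
\]
and $\dom\cA$ is given by $z\in H^2$, $z'(0)=z'(1)=0$, $\zeta\in H^1$. This
operator is a bounded perturbation of the undamped Neumann wave generator,
extended by zero to the last three components. It therefore generates a
$C_0$-group and has compact resolvent. In frequency-domain statements all
spaces are complexified.

\begin{lemma}\label{ident}
The relations $Z\in\dom\cA$, $(s-\cA)Z=\cB\phi$, $\cC Z=0$ hold if and only if,
for some $s$-admissible pair $(\psi,d)$,
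\[
\phi=R_s(\psi,d),\qquad
Z=(\psi^\circ,s\psi^\circ,\psi(0),W_1\bar\psi,W_1(sI+B)\bar\psi).
\]
In that case $\cE Z=\psi$.
\end{lemma}
\begin{proof}
Put $\psi=\cE Z$, so that $z=\psi^\circ$, $a_0=\psi(0)$ and
$a_0-z(0)=\bar\psi$. Then $\cC Z=0$ means $a_1=W_1\bar\psi$. The five
components of $(s-\cA)Z=\cB\phi$ read
\begin{gather*}
\zeta=s\psi^\circ,\qquad (s^2I+sB+D)\psi^\circ-A\psi''=\phi^\circ,\qquad
s\psi(0)=0,\\
a_2=W_1(sI+B)\bar\psi,\qquad
W_1\big((s^2I+sB+D)\bar\psi-\bar\phi\big)-W_2C\bar\psi=0 .
\end{gather*}
The last equation says that $(s^2I+sB+D)\bar\psi-\bar\phi=Fd$ and
$-C\bar\psi=Hd$ for some $d$. Every step is reversible.
\end{proof}

The observer has four parameters: a period $\tau$, a positive continuous weight
$\rho$ on $[0,\tau]$, a number $\kappa_1>0$ and an integer $N\ge1$. Write
\[
\|g\|_\rho^2=\int_0^\tau\rho^2\|g\|^2dt,\qquad
|h|_{1,\rho}^2=\int_0^\tau\rho^2(|h|^2+|h'|^2)\,dt .
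\]
Choose any $\xi_0\in\cX$. On the window $[j\tau,(j+1)\tau]$, shifted to
$[0,\tau]$, the observer performs two steps.

\emph{Prediction.} Solve $X^0=\Phi(\xi_j,f(\cE X^0),v)$, and output
\begin{equation}\label{pred}
\widehat X(j\tau+t)=X^0(t)\quad(0\le t<\tau),\qquad \widehat w=\cE\widehat X .
\end{equation}

\emph{Correction.} At the end of the window, for $i=1,\dots,N$, let
$X^i=\Phi(\xi,g,v)$, where $(\xi,g)\in\cX\times L^2(0,\tau;L^2)$ minimizes
\begin{equation}\label{corr}
\kappa_1\|\xi-\xi_j\|^2+\|g-f(\cE X^{i-1})\|_\rho^2
+\kappa_1|\cC\Phi(\xi,g,v)|_{1,\rho}^2 .
\end{equation}
Then set $\xi_{j+1}=X^N(\tau)$.

The prediction equation has a unique solution because $f$ is globally
Lipschitz. The functional \eqref{corr} is continuous, quadratic and strongly
convex, so its minimizer is a bounded linear function of
$(\xi_j,f(\cE X^{i-1}),v)$. This linear map is the same for all $i$, $j$ and
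$f$. The observer is causal, stores one window of data, and does not
differentiate the measurements.

\section{Stability analysis}
The following theorem is the main result.

\begin{theorem}\label{main}
Under the assumptions of Section~2, let $0\le\omega<\omega_\infty$ and
$\gamma\ge0$. The infimum $\gamma_*(\omega)$ is attained, and the following
hold.
\begin{itemize}
\item[(a)] Let $\gamma<\gamma_*(\omega)$ and $\KK=\R$ or $\CC$. There are
parameters $\tau,\rho,\kappa_1,N$ and constants $c>0$, $\omega_2>\omega$,
depending only on the matrices, $\gamma$ and $\omega$, such that the observer
\eqref{pred}--\eqref{corr} satisfies
\begin{equation}\label{decay}
\|\widehat w(t)-w(t)\|_{H^1}+\|\widehat X(t)-X(t)\|
\le ce^{-\omega_2t}\|\xi_0-X(0)\|,\quad t\ge0,
\end{equation}
for every $\gamma$-Lipschitz $f$, every $\xi_0$ and every solution of
\eqref{plant}, whatever $u$ and $d$ are. If $\ker H\subset\ker F$, then $w_t$
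is also recovered in $L^2$ at this rate.
\item[(b)] Let $\gamma\ge\gamma_*(\omega)$. Suppose that $\KK=\CC$, or that
$\KK=\R$ and $\gamma_*(\omega)$ is attained at a real $s$. Then there is a
linear $\gamma$-Lipschitz $f$ for which no observer achieves
$e^{\omega t}\|\widehat w(t)-w(t)\|\to0$ along all solutions.
\end{itemize}
\end{theorem}

The proof uses a frequency estimate and a weighted estimate in time. In both
lemmas we assume $0\le\omega<\omega_\infty$ and
\begin{equation}\label{hyp}
\gamma<m(s)\qquad\text{whenever }\re s\ge-\omega .
\end{equation}

\begin{lemma}\label{freq}
There are $\kappa\ge1$ and $\alpha_*>0$, with $\alpha_*$ above the growth bound
of $e^{t\cA}$, with the following property. If $\re s\ge-\omega-1/\kappa$,
$Z\in\dom\cA$ and $(s-\cA)Z=\cB\phi+h$, then
\begin{equation}\label{fe}
\gamma^2\|\cE Z\|^2+\kappa^{-1}\|Z\|^2
\le\|\phi\|^2+\kappa\|h\|^2+\kappa(1+|\im s|^2)|\cC Z|^2 .
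\end{equation}
For $\re s\ge\alpha_*$ the last term can be omitted.
\end{lemma}
\begin{proof}
Since $\|(s-\cA)^{-1}\|\to0$ uniformly as $\re s\to\infty$, we can choose
$\alpha_*$ so that $\gamma^2\|\cE Z\|^2+\|Z\|^2\le\|\phi\|^2+\|h\|^2$ for
$\re s\ge\alpha_*$. Suppose that the lemma fails for every
$\kappa=j\in\mathbb N$. We obtain $s_j,Z_j,\phi_j,h_j$ with
$-\omega-1/j\le\re s_j<\alpha_*$, $\|Z_j\|=1$ and
\begin{equation}\label{contra}
\|\phi_j\|^2+j\|h_j\|^2+j(1+|\im s_j|^2)|\cC Z_j|^2
<\gamma^2\|\cE Z_j\|^2+1/j .
\end{equation}
Thus $\phi_j$ is bounded, $h_j\to0$ and $(1+|s_j|)\cC Z_j\to0$.

Suppose first that a subsequence of $s_j$ converges to some $s$. Along it
$\cA Z_j$ is bounded. As the resolvent is compact, we may assume $Z_j\to Z$ and
$\phi_j\rightharpoonup\phi$. The graph of $\cA$ is weakly closed, so
$(s-\cA)Z=\cB\phi$. Moreover $\cC Z=0$, $\|Z\|=1$ and
$\|\phi\|\le\gamma\|\cE Z\|$. Lemma~\ref{ident} gives $\cE Z\ne0$ and
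$m(s)\le\gamma$, contrary to \eqref{hyp}.

Hence $|s_j|\to\infty$. For $V\in\dom\cA^*$, the sequence
$s_j\ip{Z_j}{V}=\ip{Z_j}{\cA^*V}+\ip{\cB\phi_j+h_j}{V}$ is bounded, so
$Z_j\rightharpoonup0$. Therefore $\cE Z_j\to0$, and \eqref{contra} gives
$\phi_j\to0$ and $(s_j-\cA)Z_j\to0$. We now drop the index $j$. Weak
convergence gives $a_0,a_1,a_2\to0$, and $z\to0$ uniformly on $[0,1]$.
Consequently $sa_0\to0$, $sa_1\to0$ and
\begin{equation}\label{quasi}
k_1:=sz-\zeta\to0\ \text{ in }H^1,\qquad
k_2:=s\zeta-Az''+B\zeta\to0\ \text{ in }L^2 .
\end{equation}
It remains to show that $z',\zeta\to0$ in $L^2$, which contradicts $\|Z\|=1$.

\emph{Case $\ker H\subset\ker F$.} Here $W_1$ is injective, because
$(c,0)=(Fd,Hd)$ implies $c=0$. From $s\cC Z\to0$ we get $sz(0)\to0$, and so
$\zeta(0)\to0$. After multiplying \eqref{quasi} by $S$, we may assume
$A=A^\top\succ0$. The function $E(x)=|\zeta(x)|^2+z'(x)^*Az'(x)$ satisfies
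$E(0)\to0$ and
\begin{align*}
E'&=4(\re s)\re(\zeta^*z')+2\re\big((z')^*B\zeta-\zeta^*k_1'-(z')^*k_2\big)\\
&\le cE+|k_1'|^2+|k_2|^2 .
\end{align*}
The constant is independent of $j$, since $\re s$ is bounded. By Gronwall's
inequality, $E\to0$ uniformly.

\emph{Case $\omega<\beta/2$.} Again we may assume $S=I$ in \eqref{quasi}.
Integration by parts in $\re(\ip{Ak_1'}{z'}+\ip{k_2}{\zeta})$ and in
$\ip{k_2}{z}$ gives
\[
(\re s)\big(\ip{Az'}{z'}+\|\zeta\|^2\big)+\re\ip{B\zeta}{\zeta}\to0,\qquad
s\ip{\zeta}{z}+\ip{Az'}{z'}\to0 .
\]
Now $s\ip{\zeta}{z}=(s/s^*)\ip{\zeta}{\zeta+k_1}$ and $s/s^*\to-1$. Hence
$\ip{Az'}{z'}-\|\zeta\|^2\to0$, and $(2\re s+\beta)\|\zeta\|^2\le o(1)$. Since
$\liminf(2\re s+\beta)\ge\beta-2\omega>0$, both $\zeta$ and $z'$ tend to zero.
\end{proof}

We now choose the weight. Put $\omega_1=\omega+1/\kappa$ and $\ell=5\kappa$.
For $\tau_0\ge1$ define
\begin{equation}\label{weight}
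\begin{gathered}
\alpha(t)=\min\{\alpha_*,\,-\omega_1+\ell^{-2}(t-\tau_0)_+\},\qquad
\rho(t)=\exp\Big(-\int_0^t\alpha\Big),\\
\tau=\tau_0+\ell^2(\alpha_*+\omega_1)+\ell .
\end{gathered}
\end{equation}
Thus $\rho(t)=e^{\omega_1t}$ for $t\le\tau_0$, and $\alpha(t)=\alpha_*$ for
$t\ge\tau-\ell$. For $Z=\Phi(\xi,\phi,0)$ write
\[
\cQ(\xi,\phi)=\big(\kappa_1\|\xi\|^2+\|\phi\|_\rho^2
+\kappa_1|\cC Z|_{1,\rho}^2\big)^{1/2}.
\]

\begin{lemma}\label{carleman}
There are $\gamma_1>\gamma$ and $\kappa_1,c_1>0$, independent of $\tau_0$, such
that every $Z=\Phi(\xi,\phi,0)$ satisfies
\begin{equation}\label{ce}
\gamma_1\|\cE Z\|_\rho\le\cQ(\xi,\phi),\qquad
\|Z(\tau)\|\le c_1e^{-\omega_1\tau}\cQ(\xi,\phi).
\end{equation}
\end{lemma}
\begin{proof}
All constants in this proof are independent of $\tau_0$. Extend $\phi$ by zero
outside $[0,\tau]$, and continue $Z$ to $[0,\infty)$. Let
\[
U(t)=(1-t)_+e^{t\cA}\xi,\qquad k(t)=\mathbf 1_{(0,1)}(t)e^{t\cA}\xi .
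\]
Put $Y=Z-U$ for $t\ge0$ and $Y=0$ for $t<0$. Since $Y(0)=0$, the function $Y$
is a mild solution of $Y'=\cA Y+\cB\phi+k$ on $\R$, and
$\cC Y\in H^1_{\rm loc}(\R)$. Also $\rho Y\in L^2(\R;\cX)$, because $\alpha_*$
exceeds the growth bound.

For $j\ge0$, let $\chi_j(t)=\cos(\pi(t-j\ell)/(2\ell))$ if $|t-j\ell|\le\ell$,
and $\chi_j(t)=0$ otherwise. Almost everywhere on $(0,\infty)$,
\[
\sum_j\chi_j^2=1,\qquad \sum_j(\chi_j')^2=\frac{\pi^2}{4\ell^2}.
\]
The compactly supported function $Y_j=\chi_j\rho Y$ solves
\begin{gather*}
Y_j'=(\cA-\alpha(j\ell))Y_j+\cB\chi_j\rho\phi+h_j,\\
h_j=\chi_j\rho k+\chi_j'\rho Y+(\alpha(j\ell)-\alpha)\chi_j\rho Y .
\end{gather*}
On the support of $\chi_j$ we have $|\alpha(j\ell)-\alpha|\le1/\ell$. As
$3(\pi^2/4+1)<11$, it follows that
\begin{equation}\label{comm}
\sum_j\|h_j(t)\|^2\le3\rho^2\|k(t)\|^2+11\ell^{-2}\rho^2\|Y(t)\|^2 .
\end{equation}

Test the equation for $Y_j$ against $\dom\cA^*$ and take the Fourier transform
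in time. At each frequency $\lambda$, the transform of $Y_j$ belongs to
$\dom\cA$ and satisfies the equation of Lemma~\ref{freq} with
$s=\alpha(j\ell)+\mathrm i\lambda$. Plancherel's theorem gives
\begin{multline*}
\int_\R\big(\gamma^2\|\cE Y_j\|^2+\kappa^{-1}\|Y_j\|^2\big)dt\\
\le\int_\R\big(\chi_j^2\rho^2\|\phi\|^2+\kappa\|h_j\|^2\big)dt
+\kappa\|\cC Y_j\|^2_{H^1(\R)} .
\end{multline*}
The last term is needed only if $\alpha(j\ell)<\alpha_*$. In that case
$j\ell<\tau-\ell$, so $Y_j$ is supported in $[0,\tau]$. Since
$\rho'=-\alpha\rho$ and $\alpha$ is bounded, these terms sum to at most
$c|\cC Y|_{1,\rho}^2$. Sum over $j$ and use \eqref{comm}. Because
$11\kappa\ell^{-2}\le1/(2\kappa)$, the term in $\|Y\|^2$ is absorbed on the
left. Restricting the left side to $[0,\tau]$, we find
\begin{equation}\label{Yest}
\gamma^2\|\cE Y\|_\rho^2+\frac1{2\kappa}\|Y\|_\rho^2
\le\|\phi\|_\rho^2+c\|\xi\|^2+c|\cC Y|_{1,\rho}^2 .
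\end{equation}

The function $U$ vanishes after time $1$, and $\rho=e^{\omega_1t}$ on $[0,1]$.
So $\|U\|_\rho+|\cC U|_{1,\rho}\le c\|\xi\|$ by Lemma~\ref{wave}. Apply
$\|Y+U\|^2\le(1+\epsilon)\|Y\|^2+(1+\epsilon^{-1})\|U\|^2$, with
$\epsilon=(1+4\kappa\gamma^2\|\cE\|^2)^{-1}$, to the squared norm
$\gamma^2\|\cE\cdot\|_\rho^2+(4\kappa)^{-1}\|\cdot\|_\rho^2$. The resulting
term in $Y$ is at most the left side of \eqref{Yest}. For a sufficiently large
$\kappa_1$ we conclude that
\begin{equation}\label{Zest}
\gamma^2\|\cE Z\|_\rho^2+\frac1{4\kappa}\|Z\|_\rho^2\le\cQ(\xi,\phi)^2 .
\end{equation}
This proves the first inequality, with
$\gamma_1^2=\gamma^2+(4\kappa\|\cE\|^2)^{-1}$.

Finally, write Duhamel's formula from time $t$ to time $\tau$ and average over
$t\in[\tau-1,\tau]$. This gives
$\|Z(\tau)\|^2\le c\int_{\tau-1}^\tau(\|Z\|^2+\|\phi\|^2)\,dt$. On this
interval $\rho\ge e^{\omega_1\tau-(\alpha_*+\omega_1)(\tau-\tau_0)}$, and
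$\tau-\tau_0$ is fixed. The second inequality now follows from \eqref{Zest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\gamma_*(\omega)$ were not attained, then \eqref{hyp} would hold with
$\gamma=\gamma_*(\omega)$. Lemmas~\ref{ident} and~\ref{freq} would give
$m(s)^2\ge\gamma_*(\omega)^2+(\kappa\|\cE\|^2)^{-1}$ for all
$\re s\ge-\omega$, which is impossible.

(a) Use the weight \eqref{weight} and the constants of Lemma~\ref{carleman}.
Put $\theta=\gamma/\gamma_1<1$ and $\omega_2=(\omega+\omega_1)/2$. Let
$\eta_j=\xi_j-X(j\tau)$, and shift the $j$th window to $[0,\tau]$. By
\eqref{true} and Gronwall's inequality,
\begin{equation}\label{gron}
\sup_{[0,\tau]}\|X^0-X\|\le c_\tau\|\eta_j\| .
\end{equation}
Here and below, $c_\tau$ is independent of $N$, $j$, $f$ and the solution.

In \eqref{corr}, substitute $\tilde\xi=\xi-X(0)$ and $\phi=g-f(w)$. By
\eqref{true}, $\Phi(\xi,g,v)=X+\Phi(\tilde\xi,\phi,0)$ and $\cC X=0$. Equip
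$\cX\times L^2(0,\tau;L^2)\times H^1(0,\tau)$ with the squared norm
$\kappa_1\|\cdot\|^2+\|\cdot\|_\rho^2+\kappa_1|\cdot|_{1,\rho}^2$. Then
\eqref{corr} is the squared distance from the point
\begin{equation}\label{point}
\big(\eta_j,\ f(\cE X^{i-1})-f(w),\ 0\big)
\end{equation}
to $(\tilde\xi,\phi,\cC\Phi(\tilde\xi,\phi,0))$. The latter triples form a
closed linear subspace, so the minimizer is the orthogonal projection of
\eqref{point}. Its norm $\cQ_i=\cQ(\tilde\xi,\phi)$ therefore satisfies
\begin{equation}\label{proj}
\cQ_i\le\sqrt{\kappa_1}\|\eta_j\|+\gamma\|\cE(X^{i-1}-X)\|_\rho .
\end{equation}
By \eqref{gron}, $\cQ_1\le c_\tau\|\eta_j\|$. By \eqref{ce},
$\cQ_i\le\sqrt{\kappa_1}\|\eta_j\|+\theta\cQ_{i-1}$ for $i\ge2$. The second
inequality in \eqref{ce} now yields
\[
\|\eta_{j+1}\|\le c_1e^{-\omega_1\tau}
\Big(\frac{\sqrt{\kappa_1}}{1-\theta}+\theta^{N-1}c_\tau\Big)\|\eta_j\| .
\]
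First choose $\tau_0$ so that
$2c_1\sqrt{\kappa_1}/(1-\theta)\le e^{(\omega_1-\omega_2)\tau}$. Then choose
$N\ge2$ so that $\theta^{N-1}c_\tau\le\sqrt{\kappa_1}/(1-\theta)$. We obtain
$\|\eta_{j+1}\|\le e^{-\omega_2\tau}\|\eta_j\|$, and \eqref{gron} gives
\eqref{decay}. If $\ker H\subset\ker F$, then $W_1$ is injective, and
$w_t=\zeta+W_1^+a_2-B(a_0-z(0))$ is a bounded linear function of $X$. The same
function of $\widehat X$ estimates $w_t$.

(b) Let $\gamma_*(\omega)$ be attained at $s$, and let $(\psi,d_0)$ be a
minimizer from Lemma~\ref{attain}. Take both real if $\KK=\R$. The map
$f(w)=\ip{w}{\psi}R_s(\psi,d_0)$ has norm $m(s)\le\gamma$. With this $f$, the
triple $w=e^{st}\psi$, $d=e^{st}d_0$, $u=0$ solves \eqref{plant} and has $v=0$.
So does the zero triple, and an observer returns the same $\widehat w$ for both.
The two states are at distance $e^{t\re s}\ge e^{-\omega t}$, so the two errors
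cannot both be $o(e^{-\omega t})$.
\end{proof}

We next compare the theorem with \cite[Theorem~4.1]{GJ}. Its equations include
$LH=MF$ and $LC=0$ with $M$ invertible. They imply the matching condition
\begin{equation}\label{match}
Fd=0\qquad\text{whenever }Hd\in\ran C .
\end{equation}
They also give $T=M^{-1}$ and $(A_1,B_1,D_1)=(MAT,MBT,MDT)$. The theorem
further requires symmetric positive definite $A_1,D_1,P$, a number
$0<\delta<\min\{\lambda_{\min}(P),\lambda_{\min}(PD_1)\}/\lambda_{\max}(P)$,
and
\begin{equation}\label{lmi}
\begin{gathered}
\Pi=\begin{bmatrix}-B_1^\top P-PB_1+\delta P+\frac\delta2B_1^\top B_1&PM\\
M^\top P&-\Gamma+\frac\delta2M^\top M\end{bmatrix}\prec0,\\
\Gamma\prec I,\qquad \delta(P^2-PD_1)+\gamma^2T^\top T\prec0 .
\end{gathered}
\end{equation}
Its proof also uses that $PA_1$ and $PD_1$ are symmetric. The inequalities of
\cite[Theorem~5.1]{GJ} imply \eqref{lmi}.

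\begin{proposition}\label{contain}
Under these hypotheses, including the symmetry of $PA_1$ and $PD_1$, one has
$\omega_\infty=\infty$ and $\gamma<\gamma_*(0)$.
\end{proposition}
\begin{proof}
We may take $S=M$, and \eqref{match} gives $\ker H\subset\ker F$. Let $s$ and
$(\psi,d)$ attain $\gamma_*(0)$, and put $\phi=R_s(\psi,d)$. By \eqref{match},
$Fd=0$. Hence $\varepsilon=e^{st}M\psi$ solves
$\varepsilon_{tt}=A_1\varepsilon_{xx}-B_1\varepsilon_t-D_1\varepsilon
+e^{st}M\phi$ with homogeneous Neumann conditions. Take the functional of
\cite{GJ} with the relative weight of its cross term halved:
\[
V=\ip{P\varepsilon_t}{\varepsilon_t}+\ip{PA_1\varepsilon_x}{\varepsilon_x}
+\ip{PD_1\varepsilon}{\varepsilon}+\delta\re\ip{P\varepsilon}{\varepsilon_t}.
\]
The bound on $\delta$ gives $V\ge0$. Since $V(t)=e^{2t\re s}V(0)$, we have
$V'(0)\ge0$. On the other hand, at $t=0$,
\begin{align*}
V'={}&\ip{(\delta P-PB_1-B_1^\top P)\varepsilon_t}{\varepsilon_t}
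+2\re\ip{PM\phi}{\varepsilon_t}-\delta\ip{PA_1\varepsilon_x}{\varepsilon_x}\\
&-\delta\ip{PD_1\varepsilon}{\varepsilon}
+\delta\re\ip{P\varepsilon}{M\phi-B_1\varepsilon_t}.
\end{align*}
The last term is at most $\delta\|P\varepsilon\|^2+\frac\delta2\|M\phi\|^2
+\frac\delta2\|B_1\varepsilon_t\|^2$. By \eqref{lmi},
\[
0\le V'(0)\le\re\ip{\Gamma\phi}{\phi}
+\delta\ip{(P^2-PD_1)\varepsilon}{\varepsilon}<\|\phi\|^2-\gamma^2 .
\]
Since $\|\phi\|=\gamma_*(0)$, the claim follows.
\end{proof}

Two consequences of Theorem~\ref{main} can be read off from the matrices. Let
$\psi_k$ be the coefficients of $\psi$ in the orthonormal basis $1$,
$\sqrt2\cos k\pi x$ $(k\ge1)$, and let $\Lambda_k(s)=s^2I+sB+D+k^2\pi^2A$.
Admissible pairs satisfy
\begin{equation}\label{modes}
\|R_s(\psi,d)\|^2=|\Lambda_0(s)\psi_0-Fd|^2+\sum_{k\ge1}|\Lambda_k(s)\psi_k|^2 .
\end{equation}

\begin{corollary}\label{rank}
Let $\KK=\R$, let $A$ and $D$ be symmetric positive definite, and let
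$B+B^\top\succ0$. If
\begin{equation}\label{kernel}
\ker(H+CD^{-1}F)\subset\ker F,
\end{equation}
then $\gamma_*(0)>0$, so an exponentially convergent UIO exists for all small
$\gamma$. If \eqref{kernel} fails, then even for $f=0$ no observer converges
along all solutions.
\end{corollary}
\begin{proof}
For $\re s\ge0$ every $\Lambda_k(s)$ is invertible. This is clear for $s=0$,
and for $s\ne0$, $c\ne0$ we have
\[
\re\big(s^*c^*\Lambda_k(s)c\big)\ge|s|^2\re(c^*Bc)>0 .
\]
If $m(s)=0$, then by \eqref{modes} a minimizer $\psi$ is a nonzero constant,
and $s\psi(0)=0$ forces $s=0$. Thus $\gamma_*(0)=0$ if and only if $Dc=Fd$ and
$Cc+Hd=0$ have a solution with $c\ne0$. This is the negation of \eqref{kernel},
and the minimum is then attained at $s=0$. Apply Theorem~\ref{main}, with
$\gamma=0$ in part (b).
\end{proof}

\begin{corollary}\label{explicit}
Let $A$ and $D$ be symmetric positive definite, let $B=\beta I$ with
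$\beta>0$, and assume \eqref{match}. With $\min\emptyset=\infty$, put
\[
\gamma_0=\min\Big\{\min_{|c|=1,\ Cc\in\ran H}|Dc|,\ \
\lambda_{\min}(D+\pi^2A)\Big\}.
\]
If $\beta^2\ge2\max\{\lambda_{\max}(D),\gamma_0\}$, then
$\gamma_*(0)=m(0)=\gamma_0$. In that case the real system has a convergent UIO
for every $\gamma$-Lipschitz $f$ if and only if $\gamma<\gamma_0$.
\end{corollary}
\begin{proof}
For $\lambda>0$ and real $\sigma$,
\[
|\lambda-\sigma^2+\mathrm i\beta\sigma|^2
=(\sigma^2-\lambda+\beta^2/2)^2+\beta^2\lambda-\beta^4/4 .
\]
The polynomial $s^2+\beta s+\lambda$ has no zero in $\re s\ge0$, so the minimum
modulus principle gives
\begin{equation}\label{scalar}
\min_{\re s\ge0}|s^2+\beta s+\lambda|=
\begin{cases}\lambda,&\lambda\le\beta^2/2,\\
\beta\sqrt{\lambda-\beta^2/4},&\lambda\ge\beta^2/2.\end{cases}
\end{equation}
This is at least $\min\{\lambda,\beta^2/2\}$. Hence, for $\re s\ge0$ and an
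admissible pair, $|\Lambda_0(s)\psi_0|\ge|D\psi_0|\ge\gamma_0|\psi_0|$ and
$|\Lambda_k(s)\psi_k|\ge\gamma_0|\psi_k|$ for $k\ge1$. Since $Fd=0$,
\eqref{modes} gives $m(s)\ge\gamma_0$. At $s=0$, equality is attained by a
constant $\psi$ or by $\psi=c\sqrt2\cos\pi x$.
\end{proof}

\section{$H_\infty$ design}
The $H_\infty$ problem of \cite{GJ} has two requirements.
\begin{itemize}
\item[(C1)] The error tends to zero when $d=0$.
\item[(C2)] For zero initial error,
$\int_0^\infty|\widehat w(x,t)-w(x,t)|^2dt\le\mu^2\int_0^\infty|d|^2dt$.
\end{itemize}
Under the equations of \cite{GJ}, the level $\mu=0$ could already be reached by
deleting the feedthrough terms from their estimate. The next theorem reaches it
without those equations, and also allows noise on all measured signals.

\begin{theorem}\label{hinf}
Under the hypotheses of Theorem~\ref{main}(a), feed the same observer with
$v+\nu$, where $\nu\in L^2(0,\infty)$. Then
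\[
\int_0^\infty\max_{0\le x\le1}|\widehat w(x,t)-w(x,t)|^2dt
\le c\Big(\|\xi_0-X(0)\|^2+\int_0^\infty|\nu|^2dt\Big),
\]
where $c$ depends only on the matrices, $\gamma$ and $\omega$. For $\nu=0$,
both (C1) and (C2) hold, with $\mu=0$.
\end{theorem}
\begin{proof}
Let $\nu_j$ be the $L^2$ norm of $\nu$ on the $j$th window, and put
$V=\Phi(0,0,\nu)$ there. By Lemma~\ref{wave},
$\sup\|V\|+|\cC V|_{1,\rho}\le c\nu_j$. We repeat the proof of
Theorem~\ref{main}(a). The right side of \eqref{gron} gains a term $c\nu_j$.
For $i\ge1$ we now have $X^i-X=\Phi(\tilde\xi,\phi,0)+V$, and the last entry of
\eqref{point} becomes $-\cC V$. So \eqref{proj} and the recursion for $\cQ_i$
each gain a term $c\nu_j$, and their other coefficients are unchanged. It
follows that
\[
\|\eta_{j+1}\|\le e^{-\omega_2\tau}\|\eta_j\|+c\nu_j,\qquad
\sup_{[j\tau,(j+1)\tau)}\|\widehat X-X\|\le c(\|\eta_j\|+\nu_j).
\]
Young's convolution inequality gives
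$\sum_j\|\eta_j\|^2\le c(\|\eta_0\|^2+\sum_j\nu_j^2)$. The estimate follows
because $\cE$ is bounded into $H^1\subset C[0,1]$. It implies (C2) with
$\mu=0$, and (C1) is contained in \eqref{decay}.
\end{proof}

\section{Numerical examples}\label{examples}
All numbers in this section are obtained analytically.

\emph{Example 1: the system of \cite{GJ}.} Let $n=2$, $A=2I$, $B=4I$, $D=4.5I$
and
\[
C=\frac34\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad
H=\frac1{20}\begin{bmatrix}1\\1\end{bmatrix},\quad
F=\frac1{10}\begin{bmatrix}1\\-1\end{bmatrix},\quad
C_1=\frac14\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Corollary~\ref{explicit} applies, and the exact threshold for the real system
is $4.5$. In contrast, \eqref{lmi} implies $\frac\delta2M^\top M\prec I$, and
hence $T^\top T\succ\frac\delta2I$. It also implies
$\gamma^2T^\top T\prec\delta(4.5P-P^2)\preceq\frac{81}{16}\delta I$. So
\eqref{lmi} requires $\gamma<3.19$.

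The value used in \cite{GJ} is $\gamma=0.1$, and for it the rate improves too.
Let $s\ne0$, $|\re s+2|\le6$ and $k^2=((s+2)^2+\frac12)/2$. Then
$(\re k)^2=(|k^2|+\re k^2)/2\le73/4$. An admissible pair has $d=0$ and
$\psi(0)=\psi'(0)=0$. With $\phi=R_s(\psi,0)$, it therefore satisfies
\[
\psi(x)=-\frac12\int_0^x\frac{\sinh k(x-x')}{k}\,\phi(x')\,dx' .
\]
For $0\le x\le1$ we have $|k^{-1}\sinh kx|\le x\cosh(\re k)\le36x$. The
Hilbert--Schmidt bound gives $m(s)\ge2\sqrt{12}/36>0.19$. Together with
$m\ge4.5$ on $\re s\ge0$, this shows $\gamma_*(8)>0.19$. For $\gamma=0.1$ the
present observer thus converges at a rate above $8$. The observer of \cite{GJ}
has error modes $e^{(-2\pm\mathrm i/\sqrt2)t}$ already for $f=0$.

\emph{Example 2: an unmatched input.} Keep $A,B,D,C_1$, and let $F=C=I$ and
$H=0$. The equations of \cite{GJ} have no solution. Here $\omega_\infty=2$, and
admissible pairs have $\psi_0=0$. By \eqref{modes} and \eqref{scalar},
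$\gamma_*(0)\ge4\sqrt{2\pi^2+1/2}>17.9$.

\emph{Example 3: comparison with linear small-gain designs.} Replace $f(w)$ in
\eqref{plant} by a free forcing $g$. By a \emph{linear small-gain design at
level $\gamma$} we mean a causal linear filter
$(v,\widehat g)\mapsto\widehat w$, started at rest, such that all solutions and
all $t>0$ satisfy
\begin{equation}\label{sg}
\gamma^2\int_0^t\|\widehat w-w\|^2
\le c\|(w,w_t)(0)\|_{H^1\times L^2}^2+\int_0^t\|\widehat g-g\|^2 .
\end{equation}
Small-gain arguments such as that of \cite{pertew} establish an estimate of
this kind and then set $\widehat g=f(\widehat w)$.

Let $n=3$, $0<\epsilon\le1/4$, $A=aI$ with $a>0$, $D=F=C_1=I$, and
\begin{gather*}
B=\begin{bmatrix}1&0&\epsilon\\0&1&0\\\epsilon&0&1\end{bmatrix},\qquad
D_0=\begin{bmatrix}-2&-1&0\\0&-2&0\\-\epsilon(1+\epsilon)&0&0\end{bmatrix},\\
C=\begin{bmatrix}D_0-I\\0\ \ 0\ \ 1\end{bmatrix},\qquad
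H=\begin{bmatrix}I\\0\ \ 0\ \ 0\end{bmatrix}.
\end{gather*}
We show that $\gamma_*(0)\ge\epsilon^2/3$ for every $a$, whereas for small $a$
the estimate \eqref{sg} forces $\gamma\le\epsilon^3$.

Let $\re s\ge0$. An admissible pair has $\psi_0=(c_1,c_2,0)^\top$ and
$d=(I-D_0)\psi_0$. With $\varpi=(s-1)(s+2)$, the mean of $\phi=R_s(\psi,d)$ is
\[
\bar\phi=\big(\varpi c_1-c_2,\ \varpi c_2,\ \epsilon(s-1-\epsilon)c_1\big)^\top .
\]
If $|s-1|\ge\epsilon/2$, then $|\varpi|\ge\epsilon$, and the first two entries
give $|c_1|,|c_2|\le2\epsilon^{-2}|\bar\phi|$. Otherwise
$|s-1-\epsilon|\ge\epsilon/2$ and $|\varpi|\le1/2$, and the third and first
entries give the same bounds. So $|\bar\phi|\ge\epsilon^2|\psi_0|/3$. The
eigenvalues of $B$ are at least $3/4$, so \eqref{scalar} gives
$|\Lambda_k(s)\psi_k|\ge\frac9{32}|\psi_k|$ for $k\ge1$. Hence
$\gamma_*(0)\ge\epsilon^2/3$.

Next let $h(t)=e^t(1+\epsilon t,\,3\epsilon,\,0)^\top$ for $t\le0$, and let
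$\chi\in C_c^\infty(0,1)$ have mean one. Then $w=\chi(x)h(t)$, $d=(I-D_0)h$,
$u=0$ is a solution with $v=0$ and forcing
\[
g=(0,0,-\epsilon^3te^t)^\top+(\chi-1)(h''+Bh'+h)-a\chi''h .
\]
We have $\int_{-\infty}^0\|w\|^2\ge\int_{-\infty}^0(1+\epsilon t)^2e^{2t}dt
\ge3/8$. The first term of $g$ has squared norm $\epsilon^6/4$ on
$(-\infty,0)$. Choose $\chi$ close to $1$ in $L^2$, and then $a$ small, so that
$\int_{-\infty}^0\|g\|^2\le3\epsilon^6/8$. With $\widehat g=0$, a linear filter
returns $\widehat w=0$. Apply \eqref{sg} to the part of this solution on
$[-t,0]$, and let $t\to\infty$. The initial term tends to zero, and
$\gamma\le\epsilon^3$ follows. The ratio of the two thresholds is thus at least
$1/(3\epsilon)$.

\section{Conclusion}
For decay rates $0\le\omega<\omega_\infty$, the coupled wave system
\eqref{plant} has an exponentially convergent unknown input observer whenever
$\gamma<\gamma_*(\omega)$. The error bound does not depend on the unknown input
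and is stable under measurement noise. Over the class of all $\gamma$-Lipschitz
maps, the condition is necessary for complex states, and for real states when
the minimizing frequency is real. The exact real threshold in the remaining
cases is not determined here. The constant $\kappa$ of Lemma~\ref{freq} comes
from a compactness argument, so an implementation would also need a numerical
bound for it.

\end{document}
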